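\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Guiding Arbitrary Modules by Consistency: An Online Kirszbraun Theorem for Task-specific ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A task-specific module can enter the Alternating Direction Method of Multipliers (ADMM) as the prior, in which case convergence proofs restrict the module. It can also enter as an unrestricted proposal, in which case it has no effect on the problem being solved. This work lets an unrestricted module act as the prior. We propose Guidance from Consistency (GC), a wrapper that stores its earlier answers, computes exact convex projections, and calls an arbitrary map $\T$ between Euclidean spaces at most $N$ times per request. Its answers are always $(1+1/N)$-Lipschitz in the requests. Yet it returns exactly $\T(a)$ at every point $a$ such that $\|\T(\xi)-\T(a)\|\le\|\xi-a\|$ for all $\xi$, without knowing which points these are. At other points, the change is bounded by the defect in this inequality. The bounds do not depend on the dimension or on the number of requests. In dimension at least $150N$, the loss $1/N$ is optimal up to a constant factor, even for randomized wrappers. For a finite, convex, supercoercive data term, the resulting GC-ADMM converges for every module and every fixed penalty, with an $\mathcal O(1/k)$ squared residual. For a smooth, strongly convex data term and suitable parameters, it converges linearly. The limit solves the plug-and-play equations up to the defect of the module at that one point.
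\end{abstract}

\begin{IEEEkeywords}
Task-specific ADMM, plug-and-play, guidance from consistency, Kirszbraun extension, oracle complexity.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} problems in image restoration and signal recovery take the form
\begin{equation}\label{eq:model}
\min_{x,y\in\R^n} f(x)+g(y),\quad\text{s.t. } x-y=0 .
\end{equation}
Here the closed proper convex function $f$ collects the data fidelity and any hand-crafted regularization, and $g$ is a prior. ADMM accesses $g$ only through its proximal map. Plug-and-Play (PnP) ADMM~\cite{venkat} replaces that map by a task-specific module $\D$, such as a filter or a trained network.

Convergence results for PnP methods place conditions on $\D$. Examples are a bounded residual combined with an increasing penalty~\cite{chan,shrestha}, a Lipschitz residual~\cite{ryu}, firm nonexpansiveness~\cite{pesquet}, and a proximal structure~\cite{hurault,pritchard}. These conditions are hard to verify unless they are built into the architecture~\cite{pritchard}. For pretrained black boxes, one can average the iteration with a contraction~\cite{vista,anchor}, which aims at stability. The guarantee given for it in~\cite{vista} is boundedness of the iterates.

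Liu, Mu and Zhang~\cite{goadmm} pursued an ADMM that converges for \emph{every} module. Their GO-ADMM tests each output of the module, and falls back on a numerical step when the test fails. Its test, however, measures optimality for a convex model fixed in advance. If that model has a unique solution, all modules lead to the same reconstruction, and what the module has learned is absent from the limit. Safeguarded learned optimization~\cite{heaton} shares this feature. We ask whether an acceptance test can make every module safe while the module remains the prior. Tab.~\ref{tab:compare} summarizes the situation.

\begin{table*}[t]
\centering
\renewcommand\arraystretch{1.25}
\caption{Representative guarantees for iterations with a task-specific module. Each row also has conditions on the data term.}
\label{tab:compare}
\begin{tabular}{|c|c|c|c|}
\hline
Methods & Condition on the module & Module acts as the prior & Guarantee\\
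\hline\hline
\cite{chan} & bounded residual (increasing penalty) & yes & convergence\\
\hline
\cite{ryu,pesquet,hurault,pritchard} & Lipschitz bound or proximal structure & yes & convergence\\
\hline
\cite{vista} & growth bound about one point & yes, mixed with a contraction & boundedness\\
\hline
GO-ADMM~\cite{goadmm} & none & no & convergence, best-iterate rate\\
\hline
GC-ADMM & none (earlier answers are stored) & yes, up to its pointwise defect & convergence, last-iterate rate\\
\hline
\end{tabular}
\end{table*}

\subsection{Our Contributions}

We test each output against the answers already given. Let $\T:\R^n\to\R^{n'}$ be any map and let $r>0$. Define the \emph{defect} of $\T$ at a point $a$, and the \emph{regular set} of $\T$, by
\begin{equation}\label{eq:defect}
\begin{aligned}
\nu_r(a)&=\sup_{\xi}\big\{\|\T(\xi)-\T(a)\|^2-r^2\|\xi-a\|^2\big\},\\
\Sigma_r&=\{a:\nu_r(a)=0\}.
\end{aligned}
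\end{equation}
All norms are Euclidean, and $\nu_r(a)\in[0,\infty]$.

A very irregular map can have many regular points. If $\T$ selects a nearest point in a closed set $\Omega$, then $\Omega\subset\Sigma_2$. This includes hard thresholding to the largest entry. That map sends $(c,c-1)$ and $(c-1,c)$ to $(c,0)$ and $(0,c)$ for all $c\ge1$, so it is not within a bounded distance of any Lipschitz map.

By Kirszbraun's theorem, the restriction of $\T$ to $\Sigma_r$ has an $r$-Lipschitz extension. But $\Sigma_r$ is unknown, and no finite number of calls to $\T$ can certify that a point belongs to it. We show that an extension with almost the same constant can nevertheless be evaluated online.

\begin{itemize}
\item For every $\T$, the GC guard uses at most $N$ calls per request, together with its stored answers, to give $(1+1/N)r$-Lipschitz answers. Its answer at $z$ is within $\sqrt{\nu_r(z)}$ of $\T(z)$, so it is exact on $\Sigma_r$ (Theorem~\ref{thm:guard}).
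\item In dimension at least $150N$, every guard that is exact on $\Sigma_r$ loses a factor $1+\Omega(1/N)$ in the Lipschitz constant (Theorem~\ref{thm:lower}). Among deterministic guards that call $\T$ only at the requests, the best dimension-free factor is exactly $2$. Deterministic guards also need memory (Proposition~\ref{prop:restricted}).
\item GC-ADMM converges for every module if $f$ is finite and supercoercive, or if a contraction condition holds that does not involve the module. If PnP-ADMM has an equilibrium in the regular set of $2\D-I$, then GC-ADMM converges to that equilibrium. Otherwise the error is controlled by the defect (Theorem~\ref{thm:admm}).
\end{itemize}

\section{Review on Existing Schemes}

With multiplier $\lambda$ and penalty $\beta>0$, PnP-ADMM reads
\begin{align}
x^{k+1}&=\prox_{f/\beta}(y^k+\lambda^k/\beta),\label{eq:x}\\
y^{k+1}&=\D(z^{k+1}),\qquad z^{k+1}=x^{k+1}-\lambda^k/\beta,\label{eq:y}\\
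\lambda^{k+1}&=\lambda^k-\beta(x^{k+1}-y^{k+1}).\label{eq:lambda}
\end{align}
Put $\T=2\D-I$ and $\cS=2\prox_{f/\beta}-I$. The scheme is then the Douglas--Rachford iteration $z^{k+1}=\frac12(z^k+\cS\T z^k)$~\cite{eckstein}. We call $z^\circ$ an \emph{equilibrium} if $z^\circ=\cS\T z^\circ$. Equivalently,
\begin{equation}\label{eq:equil}
x^\circ=\D(z^\circ),\qquad \beta(x^\circ-z^\circ)\in\partial f(x^\circ).
\end{equation}
The map $\cS$ is always nonexpansive. The classical theory applies when $\T$ is nonexpansive too, that is, when $\D$ is firmly nonexpansive.

\textbf{Extension and Regression:}
Kirszbraun's theorem~\cite{kirszbraun} states that an $L$-Lipschitz map from a subset of $\R^n$ to $\R^{n'}$ extends to an $L$-Lipschitz map on $\R^n$. There are explicit formulas for the extension~\cite{azagra} and efficient algorithms for finite sets~\cite{zaichyk}. These start from a known set with consistent values. Operator regression fits a contractive or firmly nonexpansive map to a batch of samples~\cite{opreg,bredies}. In our setting, each answer is final before the next request is known, and it must not conflict with regular points that have yet to be seen.

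\textbf{Online Repair:}
Enforcing a property of a black box at query time goes back to Ailon et al.~\cite{ailon}. Jha and Raskhodnikova~\cite{jha} studied Lipschitz filters on discrete domains. The closest work in optimization is that of Kerger et al.~\cite{kerger}. They modify the answers of an $\eta$-accurate first-order oracle so that they are exact for some convex function, at a cost of order $\eta t$ after $t$ queries. We take from them the idea of running an unchanged algorithm on repaired answers. Here no underlying well-behaved object is assumed, and the error does not grow with $t$.

\section{The Proposed GC-ADMM}

A \emph{guard} receives requests $z_1,z_2,\ldots$ one at a time. For each request $z_t$ it may call $\T$ at points of its choice, which we name \emph{probes}. It then gives a final answer $u_t$. The answers are \emph{$L$-Lipschitz} if $\|u_s-u_t\|\le L\|z_s-z_t\|$ for all $s,t$. The GC guard has two parameters, an integer $N\ge1$ and a number $r>0$, and uses
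\begin{equation}\label{eq:L}
L=(1+1/N)\,r .
\end{equation}

\subsection{The Consistency Test}

Suppose that the stored pairs $(z_s,u_s)$, $s<t$, are $L$-Lipschitz. The admissible answers to the request $z=z_t$ form the closed convex set
\begin{equation}\label{eq:C}
C=\{u:\|u-u_s\|\le L\|z-z_s\|\ \text{ for all } s<t\}.
\end{equation}
It is nonempty by Kirszbraun's theorem. If $\T(z)\in C$, the guard accepts $\T(z)$.

\subsection{Probing along the Multipliers}

If the test fails, any point of $C$ keeps the answers Lipschitz. A careless choice, however, can force a wrong answer at a later regular point. The guard avoids this by using the multipliers of the projection onto $C$.

For a vector $v$, let $p$ be its projection onto $C$. The Fritz John conditions give $\theta\in\{0,1\}$ and $\mu_s\ge0$, not all zero, with
\begin{equation}\label{eq:FJ}
\begin{gathered}
\theta(v-p)=\sum_{s<t}\mu_s(p-u_s),\\
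\|p-u_s\|=L\|z-z_s\|\quad\text{whenever }\mu_s>0 .
\end{gathered}
\end{equation}
We apply the same multipliers to the inputs to obtain the next probe:
\begin{equation}\label{eq:probe}
\xi^+=z+\Big(1+\frac1N\Big)\sum_{s<t}\mu_s(z-z_s).
\end{equation}
After $N$ probes, the guard returns a weighted average of the projections, as in Alg.~\ref{alg:guard}. Any multipliers satisfying Eq.~\eqref{eq:FJ} may be used. For $N=1$ the answer is just the projection of $\T(z)$ onto $C$.

\begin{algorithm}[t]
\caption{The GC guard on the request $z=z_t$}
\label{alg:guard}
\begin{algorithmic}[1]
\REQUIRE Stored pairs $(z_s,u_s)_{s<t}$, parameters $N$ and $r$.
\ENSURE The answer $u_t$, which is stored with $z_t$.
\STATE Set $\xi_1=z$. If $\T(\xi_1)\in C$, return $\T(\xi_1)$.\label{step:accept}
\FOR{$i=1,\ldots,N$}
\STATE Project $\T(\xi_i)$ onto $C$ to get $p_i$, $\theta_i$ and $(\mu_{is})_{s<t}$.
\STATE If $\theta_i=0$, return $p_i$.\label{step:degenerate}
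\STATE Set $m_i=\sum_s\mu_{is}$ and compute $\xi_{i+1}$ by Eq.~\eqref{eq:probe}.
\ENDFOR
\STATE Return $\sum_i(1+m_i)p_i\big/\sum_i(1+m_i)$.\label{step:average}
\end{algorithmic}
\end{algorithm}

\subsection{Embedding the Guard into ADMM}

GC-ADMM applies the guard to $\T=2\D-I$. It sends $z^k$ as a request, receives the answer $u^k$, and replaces $\D(z^k)$ in Eq.~\eqref{eq:y} by
\begin{equation}\label{eq:gcy}
y^k=\tfrac12(z^k+u^k).
\end{equation}
It starts from any $z^0$ with an empty memory, so that $y^0=\D(z^0)$, and it sets $\lambda^0=\beta(y^0-z^0)$. Eqs.~\eqref{eq:x} and~\eqref{eq:lambda} are unchanged, and the penalty is fixed.

\begin{remark}
The memory grows by one pair per request. Each projection is a convex program with $t-1$ ball constraints, and it can be solved in the span of $\T(\xi_i),u_1,\ldots,u_{t-1}$. We assume that these programs are solved exactly, and we measure cost by calls to the module.
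\end{remark}

\section{Theoretical Investigations}

We first analyze the guard for an arbitrary map $\T:\R^n\to\R^{n'}$. Fix a reference pair $(a,b)\in\R^n\times\R^{n'}$, which the guard need not know, and write
\begin{equation}\label{eq:E}
E(z,u)=\|u-b\|^2-Lr\|z-a\|^2,\qquad E_s=E(z_s,u_s).
\end{equation}
The next proposition explains the choice of probe in Eq.~\eqref{eq:probe}.

\begin{prop}\label{prop:step}
Suppose that the stored pairs are $L$-Lipschitz and that Eq.~\eqref{eq:FJ} holds. Put $m=\sum_s\mu_s$. If $\theta=0$, then $m>0$ and $mE(z,p)\le\sum_s\mu_sE_s$. If $\theta=1$, then
\begin{equation}\label{eq:step}
\begin{aligned}
(1+m)E(z,p)\le{}&\sum_s\mu_sE_s+\|v-b\|^2\\
&-r^2\|\xi^+-a\|^2-\frac{r^2}{N}\|z-a\|^2 .
\end{aligned}
\end{equation}
\end{prop}

When Eq.~\eqref{eq:step} is summed over the inner loop, the $\xi^+$ term pays for the next probe. The $N$ copies of the last term pay for the first probe. No remainder is left to accumulate over the requests, and we obtain the main result.

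\begin{thm}\label{thm:guard}
Let $\T:\R^n\to\R^{n'}$ be any map, let $N\ge1$ and $r>0$, and let $L=(1+1/N)r$. For every finite or infinite sequence of requests, Alg.~\ref{alg:guard} makes at most $N$ calls per request, and the following hold.
\begin{enumerate}
\item The answers are $L$-Lipschitz.
\item Let $\Xi_t$ be the set of probes used for the first $t$ requests. For all $(a,b)$,
\begin{equation}\label{eq:inherit}
\begin{aligned}
&\|u_t-b\|^2-Lr\|z_t-a\|^2\\
&\quad\le\max_{\xi\in\Xi_t}\big\{\|\T(\xi)-b\|^2-r^2\|\xi-a\|^2\big\}.
\end{aligned}
\end{equation}
\item $\|u_t-\T(z_t)\|^2\le\nu_r(z_t)$. If $z_t\in\Sigma_r$, or if $\T$ is $L$-Lipschitz, then $\T(z_t)$ is accepted after one call.
\end{enumerate}
\end{thm}

Thus the test never rejects the module at a regular point, whatever the module did at earlier requests. The requests may depend on earlier answers. The loss in the Lipschitz constant can also be exchanged for an additive error.

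\begin{cor}\label{cor:rescale}
The rescaled answers $\tilde u_t=u_1+\frac{N}{N+1}(u_t-u_1)$ are $r$-Lipschitz, and
\[
\|\tilde u_t-\T(z_t)\|\le\sqrt{\nu_r(z_t)}+\frac rN\|z_t-z_1\| .
\]
\end{cor}

Both forms of the $1/N$ loss are necessary. By scaling, it is enough to consider $r=1$.

\begin{thm}\label{thm:lower}
Let $N\ge1$, $n\ge150N$, $L\ge1$, $R>0$ and $\omega\ge0$. Consider a possibly randomized guard with unlimited memory and at most $N$ calls per request. Suppose that, for every $\T:\R^n\to\R^n$ and every finite sequence of requests of norm at most $R$, the following holds with probability at least $9/10$: the answers are $L$-Lipschitz, and $\|u_t-\T(z_t)\|\le\omega$ whenever $z_t\in\Sigma_1$. Then
\[
L-1+\frac{\omega}{R}\ge\frac1{400N}.
\]
\end{thm}

The next proposition shows why the guard uses extra probes and memory.

\begin{prop}\label{prop:restricted}
Consider deterministic guards for maps $\T:\R^n\to\R^n$ whose answers are $L$-Lipschitz for every $\T$.
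\begin{enumerate}
\item If $L<2$ and $n$ is large enough in terms of $L$, then no such guard that calls $\T$ only at the requests is exact on $\Sigma_1$ for every $\T$.
\item Let $L>0$ and $n\ge1$ be arbitrary. No such guard that has no memory, and makes finitely many calls per request, reproduces every nonexpansive $\T$.
\end{enumerate}
\end{prop}

Alg.~\ref{alg:guard} with $N=r=1$ attains $L=2$, so the first assertion is sharp.

We now turn to GC-ADMM. Let $\rho\in[0,1]$ be a Lipschitz constant of $\cS$. The following assumption concerns only $f$ and the parameters.

\begin{assum}\label{assum}
The function $f$ is closed, proper and convex, $\beta>0$, and one of the following holds.
\begin{enumerate}
\item[(A)] $L\rho<1$.
\item[(B)] $L=1$, and $f$ is finite and supercoercive, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
\end{assum}

Case (B) covers any least-squares fidelity, with or without total variation, once a positive multiple of the squared distance to the pixel range $[0,1]^n$ is added. Some growth condition is needed. For $f=0$ and the firmly nonexpansive module $\D(z)=z+e$ with $e\ne0$, every output is accepted and $z^k=z^0+ke$.

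\begin{thm}\label{thm:admm}
Let $\D:\R^n\to\R^n$ be any map, and let $\nu_r$ and $\Sigma_r$ refer to $\T=2\D-I$. Under Assumption~\ref{assum}, GC-ADMM has the following properties.
\begin{enumerate}
\item $(x^k,y^k,\lambda^k)\to(x^*,x^*,\lambda^*)$ with $\lambda^*\in\partial f(x^*)$, and $z^k\to z^*=x^*-\lambda^*/\beta$.
\item In case (A), with $\tau=(1+L\rho)/2$,
\[
\|z^k-z^*\|\le\frac{\tau^k}{1-\tau}\|z^1-z^0\| .
\]
In case (B),
\[
\|x^{k+1}-y^{k+1}\|^2+\|y^{k+1}-y^k\|^2\le\frac{C_0}{k+1},
\]
where $C_0$ depends only on $f$, $\beta$, $z^0$ and $\D(z^0)$.
\item The limit satisfies
\begin{equation}\label{eq:limit}
\|x^*-\D(z^*)\|^2\le\tfrac14\nu_r(z^*).
\end{equation}
Every equilibrium $z^\circ$ of PnP-ADMM satisfies
\begin{equation}\label{eq:near}
\|z^*-z^\circ\|^2\le(N+1)\,\nu_r(z^\circ).
\end{equation}
In particular, if $z^\circ\in\Sigma_r$, then $z^*=z^\circ$ and $x^*=\D(z^\circ)$.
\item If $\T$ is $L$-Lipschitz, then GC-ADMM coincides with PnP-ADMM and makes one call per iteration.
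\end{enumerate}
\end{thm}

The level $r=1$ is of special interest, because
\[
\tfrac14\nu_1(a)=\sup_\xi\big\{\|\D\xi-\D a\|^2-\ip{\D\xi-\D a}{\xi-a}\big\}
\]
is the amount by which firm nonexpansiveness fails at $a$. There are two ways to work at this level.

\begin{cor}\label{cor:one}
Let $\D$ be any map and let $r=1$.
\begin{enumerate}
\item Suppose that $f$ is $\alpha$-strongly convex with a $\kappa\alpha$-Lipschitz gradient. For $\beta=\alpha\sqrt\kappa$ and $N=\lceil\sqrt\kappa\,\rceil$, Theorem~\ref{thm:admm} holds in case (A), with $\tau\le1-1/(2\sqrt\kappa)$.
\item Suppose that $f$ is finite, convex and supercoercive, and use the rescaled answers of Corollary~\ref{cor:rescale} in Eq.~\eqref{eq:gcy}. For all $\beta$ and $N$, the first two assertions of Theorem~\ref{thm:admm} hold as in case (B), and
\[
2\|x^*-\D(z^*)\|\le\sqrt{\nu_1(z^*)}+\|z^*-z^0\|/N .
\]
\end{enumerate}
\end{cor}

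\begin{remark}
Convergence requires nothing of $\D$, but Eqs.~\eqref{eq:limit} and~\eqref{eq:near} are informative only where the defect is small. By Eq.~\eqref{eq:inherit}, the supremum in these two bounds may be restricted to the probes actually used. In case (B), the run is an exact ADMM run for an inclusion $0\in\partial f(x)+\cM(x)$ with $\cM$ maximal monotone. This operator depends on the history and need not be a subdifferential, so we do not claim that an objective is minimized.
\end{remark}

\section{Applications}

\textbf{Image Restoration:}
Let $f(x)=\frac12\|Qx-d\|^2$ with measurements $d$, and suppose that $L\rho<1$. This holds for every $Q$ if $L<1$. The reflected data step $\cS_d$ has the same Lipschitz constant for all $d$, and
\[
\cS_d(u)-\cS_{d'}(u)=2(\beta I+Q^\top Q)^{-1}Q^\top(d-d')
\]
has norm at most $\|d-d'\|/\sqrt\beta$.

Run GC-ADMM for $d$ and for $d'$ from the same $z^0$, with one shared memory. The requests may be sent in any order. Let $\delta_k$ be the distance between the two values of $z^k$. Theorem~\ref{thm:guard} and Eq.~\eqref{eq:DR} below give $\delta_{k+1}\le\tau\delta_k+\|d-d'\|/(2\sqrt\beta)$. Hence, for every module and every $k$,
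\begin{equation}
\|y_d^k-y_{d'}^k\|\le\frac{1+L}{2}\,\delta_k\le\frac{(1+L)\|d-d'\|}{2\sqrt\beta\,(1-L\rho)} .
\end{equation}
The reconstructions are therefore Lipschitz in the measurements even when $\D$ is discontinuous.

Accuracy is retained as well. Suppose that $d=Qx^\dagger+e$ and that, for some $c\ge0$,
\[
\|\T(\xi)-x^\dagger\|^2\le r^2\|\xi-x^\dagger\|^2+c^2\quad\text{for all }\xi .
\]
Let $u^*=\lim u^k$. Eq.~\eqref{eq:inherit} gives $\|u^*-x^\dagger\|\le L\|z^*-x^\dagger\|+c$. Since $z^*=\cS_d(u^*)$ and $\cS_{Qx^\dagger}(x^\dagger)=x^\dagger$, we also have $\|z^*-x^\dagger\|\le\rho\|u^*-x^\dagger\|+\|e\|/\sqrt\beta$. Combining these with $x^*=\frac12(z^*+u^*)$ yields
\begin{equation}
\|x^*-x^\dagger\|\le\frac{(1+\rho)c+(1+L)\|e\|/\sqrt\beta}{2(1-L\rho)} .
\end{equation}
This bound does not require PnP-ADMM to have an equilibrium.

\textbf{Compressed Sensing:}
The guard can also wrap a whole reconstruction algorithm $\T$. Suppose that $\T$ has a recovery guarantee on a signal class $\Omega$:
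\[
\|\T(Qx+e)-x\|^2\le r^2\|e\|^2+c(x)\quad\text{for all }x\in\Omega\text{ and }e.
\]
For example, let $\Omega$ be closed, with $\|Qx-Qx'\|\ge\gamma\|x-x'\|$ on $\Omega$ for some $\gamma>0$. Any minimizer of the residual over $\Omega$ then has this guarantee with $r=2/\gamma$ and $c=0$. Such a guarantee does not imply continuity.

The guarded reconstructions are $(1+1/N)r$-Lipschitz on all requests. By Eq.~\eqref{eq:inherit} with $(a,b)=(Qx,x)$, they also satisfy
\begin{equation}
\|u_t-x\|^2\le(1+1/N)\,r^2\|z_t-Qx\|^2+c(x)
\end{equation}
for all $x\in\Omega$ at once. Cohen et al.~\cite{cohen} obtained Lipschitz decoders by applying Kirszbraun's theorem on the signal class. Alg.~\ref{alg:guard} evaluates such a decoder online from $N$ runs of an existing one, with no description of $\Omega$.

\section{Conclusions}

We showed that any module can be made Lipschitz online without changing it at its regular points. With $N$ calls per request, the best dimension-free loss factor is $1+\Theta(1/N)$. Under Assumption~\ref{assum}, this gives an ADMM that converges for every module and keeps the module as its prior. The results are theoretical, and we have not measured the defects of trained networks. The exact constant in $\Theta(1/N)$ remains open, as does the accuracy attainable with a bounded memory.

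\appendices
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:step}}

\begin{proof}
Put $h=\sum_s\mu_s(z-z_s)$ and $q=\sum_s\mu_s(p-u_s)=\theta(v-p)$. We begin with the inner-product comparison used in classical proofs of Kirszbraun's theorem~\cite{schoenberg}. If $\mu_s,\mu_{s'}>0$, then
\begin{align*}
&2\ip{p-u_s}{p-u_{s'}}\\
&\quad=L^2\|z-z_s\|^2+L^2\|z-z_{s'}\|^2-\|u_s-u_{s'}\|^2\\
&\quad\ge2L^2\ip{z-z_s}{z-z_{s'}} .
\end{align*}
Multiplying by $\mu_s\mu_{s'}$ and summing gives
\begin{equation}\label{eq:hq}
L\|h\|\le\|q\| .
\end{equation}

Next, expand $E_s$ about $(z,p)$:
\begin{align*}
E_s={}&E(z,p)-2\ip{p-b}{p-u_s}+2Lr\ip{z-a}{z-z_s}\\
&+\|p-u_s\|^2-Lr\|z-z_s\|^2 .
\end{align*}
When $\mu_s>0$, the second line equals $L(L-r)\|z-z_s\|^2\ge0$. Therefore
\begin{equation}\label{eq:expand}
mE(z,p)\le\sum_s\mu_sE_s+2\ip{p-b}{q}-2Lr\ip{z-a}{h}.
\end{equation}

If $\theta=0$, then $m>0$ because the multipliers are not all zero. Also $q=0$, so $h=0$ by Eq.~\eqref{eq:hq}. The first claim follows.

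If $\theta=1$, then $v=p+q$, and Eq.~\eqref{eq:hq} gives
\begin{align*}
\|p-b\|^2+2\ip{p-b}{q}&=\|v-b\|^2-\|q\|^2\\
&\le\|v-b\|^2-L^2\|h\|^2 .
\end{align*}
Adding $E(z,p)$ to both sides of Eq.~\eqref{eq:expand}, we obtain
\[
(1+m)E(z,p)\le\sum_s\mu_sE_s+\|v-b\|^2-\Gamma,
\]
where
\begin{align*}
\Gamma&=L^2\|h\|^2+2Lr\ip{z-a}{h}+Lr\|z-a\|^2\\
&=\|Lh+r(z-a)\|^2+r(L-r)\|z-a\|^2 .
\end{align*}
By Eqs.~\eqref{eq:L} and~\eqref{eq:probe}, $Lh+r(z-a)=r(\xi^+-a)$ and $L-r=r/N$. This proves Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:guard} and Corollary~\ref{cor:rescale}}

\begin{proof}
Every value that Alg.~\ref{alg:guard} can return lies in the convex set $C$. By induction, the answers are $L$-Lipschitz and the algorithm is well defined. It calls $\T$ only at $\xi_1,\ldots,\xi_N$.

For the second assertion, fix $(a,b)$ and let $c_t$ be the right-hand side of Eq.~\eqref{eq:inherit}. The sequence $c_t$ is nondecreasing. We prove $E_t\le c_t$ by induction, so we may assume that $E_s\le c_t$ for all $s<t$.

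If the algorithm returns in Step~\ref{step:accept}, then $z\in\Xi_t$, and $Lr\ge r^2$ gives $E_t\le c_t$. This covers $t=1$. If it returns in Step~\ref{step:degenerate}, the first claim of Proposition~\ref{prop:step} gives $E_t\le c_t$.

Otherwise, put $M=\sum_im_i$ and sum Eq.~\eqref{eq:step} over $i=1,\ldots,N$. Since $E(z,\cdot)$ is convex and $\xi_1=z$,
\begin{align*}
&(N+M)E_t\le\sum_{i=1}^N(1+m_i)E(z,p_i)\\
&\quad\le Mc_t+\sum_{i=1}^N\|\T(\xi_i)-b\|^2-r^2\sum_{i=1}^{N+1}\|\xi_i-a\|^2\\
&\quad\le(M+N)c_t .
\end{align*}
This proves Eq.~\eqref{eq:inherit}.

Taking $b=\T(a)$, we get for all $a$ and $s$
\begin{equation}\label{eq:pointwise}
\|u_s-\T(a)\|^2\le Lr\|z_s-a\|^2+\nu_r(a).
\end{equation}
With $a=z_t$ and $s=t$, this is the bound in the third assertion. If $z_t\in\Sigma_r$, then Eq.~\eqref{eq:pointwise} with $a=z_t$ and $s<t$ shows that $\T(z_t)\in C$, because $Lr\le L^2$. If $\T$ is $L$-Lipschitz, every output is accepted by induction.

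For the corollary, note that $LN/(N+1)=r$ and
\begin{equation}\label{eq:shift}
\|\tilde u_t-u_t\|=\frac{\|u_t-u_1\|}{N+1}\le\frac rN\|z_t-z_1\| .
\end{equation}
The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We hide a regular point behind signs that are revealed in order, a device familiar from oracle lower bounds~\cite{nemirovski}. Let $J=20N$ and $J'=n-J\ge130N$, and write points of $\R^n$ as $(x,x')\in\R^J\times\R^{J'}$. Rescaling inputs and outputs by the same factor preserves $L$ and $\omega/R$. So we may take $R=\sqrt{J+1}$.

\emph{The module.}
Choose $\sigma\in\{\pm1\}^J$, $w\in\{\pm1/\sqrt{J'}\}^{J'}$ and $\zeta\in\{\pm1\}$ uniformly and independently. Fix a unit vector $e\in\R^{J'}$ and put
\[
a=(\sigma,w),\qquad b=\big(\sigma,\tfrac{\sqrt3}{2}\zeta e\big).
\]
Define $\T(x,x')$ by the first of these rules that applies.
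\begin{enumerate}
\item[(i)] If $\ip{x'}{w}\le\frac12\|x'\|$, return $(x,0)$.
\item[(ii)] If $x_j\sigma_j\le0$ for some $j$, take the least such $j$. Return $(\tilde x,0)$, where $\tilde x$ is $x$ with $x_j$ replaced by $\sigma_j$.
\item[(iii)] Return $b$.
\end{enumerate}
Then $\T(a)=b$. Under rule (i), we have $\|\T(x,x')-b\|^2=\|x-\sigma\|^2+\frac34$ and
\[
\|x'-w\|^2\ge\|x'\|^2-\|x'\|+1\ge\tfrac34 .
\]
Under rule (ii), we have $\|\T(x,x')-b\|^2\le\|x-\sigma\|^2-1+\frac34$. In all three cases $\|\T(x,x')-b\|\le\|(x,x')-a\|$. Hence $a\in\Sigma_1$.

\emph{The requests.}
In Phase 1, request all points $(x,0)$ with $x\in\{\pm1\}^J$, in a fixed order. In Phase 2, request $z=(0,w/2)$. Finally, request $a$. All requests have norm at most $R$.

\emph{An auxiliary run.}
Run the guard with the same random choices, but answer its calls differently. In Phase 1, use the projection $P(x,x')=(x,0)$. In Phase 2, use $\T$ with $\zeta$ replaced by $0$. Let $u=(u',u'')$ be the answer to $z$ in this run. Consider five events.

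\begin{enumerate}
\item \emph{All Phase 1 answers of the auxiliary run are within $\omega$ of their requests.} Every point is regular for $P$, so this fails with probability at most $1/10$.

\item \emph{All Phase 1 probes of the auxiliary run fall under rule (i).} There are at most $N2^J$ of them, and they are independent of $w$. By Hoeffding's inequality, the failure probability is at most
\[
N2^J\exp(-J'/8)\le N\exp(-2.38N)<1/10 .
\]

\item \emph{No Phase 2 probe of the auxiliary run falls under rule (iii).} Condition on $w$ and on the random choices of the guard. Expose $\sigma_1,\sigma_2,\ldots$ only when the search for $j$ in rule (ii) reaches them. Each newly exposed sign ends the search with conditional probability at least $1/2$. So the $N$ probes expose at most $2N$ signs in expectation. Rule (iii) requires all $J$ signs to be exposed. By Markov's inequality, the failure probability is at most $2N/J=1/10$.

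\item \emph{$\zeta\ip{u''}{e}\le0$.} The auxiliary run is independent of $\zeta$, so this fails with probability at most $1/2$.

\item \emph{The true run on $\T$ meets the guarantee of the guard.} Given $(\sigma,w,\zeta)$, the module and the requests are fixed. So this fails with probability at most $1/10$.
\end{enumerate}

The failure probabilities sum to less than $1$, so there is an outcome in which all five events occur. By the second and third events, the true run and the auxiliary run agree through Phase 2. The point $z$ is at distance $\sqrt{J+1/4}$ from both $(-\sigma,0)$ and $a$. By the first and fifth events, $u$ is therefore within $L\sqrt{J+1/4}+\omega$ of both $(-\sigma,0)$ and $b$. The fourth event gives
\begin{align*}
&\|u-(-\sigma,0)\|^2+\|u-b\|^2\\
&\quad=2J+2\|u\|^2+\tfrac34-\sqrt3\,\zeta\ip{u''}{e}\ge2J+\tfrac34 .
\end{align*}
It follows that
\[
L+\frac{\omega}{\sqrt{J+1/4}}\ge\sqrt{1+\frac1{8J+2}}\ge1+\frac1{16J+5}.
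\]
Finally, $16J+5\le325N$ and $R\le1.02\sqrt{J+1/4}$. Since $L\ge1$, we get $1.02\,(L-1+\omega/R)\ge1/(325N)$, which implies the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:restricted}}

\begin{proof}
For the first assertion, choose $q\in(0,1)$ with $1+q>L$. Then choose an integer $J$ with $J(1-q)(1+q-L)>qL$. Let $n\ge J+1$, and let $e_0,\ldots,e_J$ be orthonormal.

Request $z_j=q^je_0$ for $j=0,\ldots,J$, and then request $0$. Answer the call at $z_j$ by $v_j$, where $v_0=0$ and
\[
v_j=v_{j-1}+\sigma_jq^{j-1}\sqrt{1-q^2}\,e_j .
\]
The sign $\sigma_j$ is chosen so that $\sigma_j\ip{u_{j-1}}{e_j}\le0$. Set $\T(z_j)=v_j$, and $\T=v_J$ at all other points. The guard is deterministic, so this fixed map produces the same run.

Since $\|v_J-v_j\|^2=q^{2j}-q^{2J}\le\|z_j\|^2$, we have $0\in\Sigma_1$. A guard that is exact on $\Sigma_1$ must answer $v_J$ at $0$. With $\gamma_j=q^{-j}\|u_j-v_j\|$, this forces $\gamma_J\le L$.

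On the other hand, the choice of $\sigma_j$ gives
\[
\|u_{j-1}-v_j\|^2\ge q^{2j-2}(\gamma_{j-1}^2+1-q^2).
\]
Also $\|u_j-u_{j-1}\|\le Lq^{j-1}(1-q)$. By the triangle and Cauchy--Schwarz inequalities,
\begin{align*}
q\gamma_j&\ge\sqrt{\gamma_{j-1}^2+1-q^2}-L(1-q)\\
&\ge q\gamma_{j-1}+1-q^2-L(1-q).
\end{align*}
Thus $q\gamma_J\ge J(1-q)(1+q-L)>qL$, a contradiction.

For the second assertion, suppose that such a guard exists. Let $A(z)$ be its finite set of probes for the request $z$ when $\T\equiv0$. For some $\epsilon>0$, the set
\[
Z=\{z:\|\xi-z\|>2\epsilon\ \text{ for all }\xi\in A(z)\setminus\{z\}\}
\]
is uncountable. It therefore has an accumulation point $z'$. For a unit vector $e$, the map $\T'(\xi)=\max\{\epsilon-\|\xi-z'\|,0\}\,e$ is nonexpansive. Let $A'$ be the finite set of probes for the request $z'$ under $\T'$.

Choose $z\in Z\setminus A'$ with $\|z-z'\|<\min\{\epsilon,\epsilon/L\}$. Let $\T=\T'$ on $A'$ and $\T=0$ elsewhere. Then $\T$ vanishes on $A(z)$, because $z\notin A'$ and the other points of $A(z)$ are more than $\epsilon$ away from $z'$. Under $\T$, the guard therefore answers $0$ at $z$ and $\epsilon e$ at $z'$. These answers are not $L$-Lipschitz.
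\end{proof}

\subsection{Proof of Theorem~\ref{thm:admm}}

\begin{proof}
Eqs.~\eqref{eq:x}, \eqref{eq:lambda} and~\eqref{eq:gcy} give $\lambda^k=\beta(y^k-z^k)$ and $y^k+\lambda^k/\beta=u^k$. Hence
\begin{equation}\label{eq:DR}
\begin{gathered}
x^{k+1}=\prox_{f/\beta}(u^k),\\
z^{k+1}=z^k+x^{k+1}-y^k=\tfrac12(z^k+\cS u^k).
\end{gathered}
\end{equation}
Consider the whole infinite run. By Theorem~\ref{thm:guard} and Kirszbraun's theorem, there is an $L$-Lipschitz map $\cU:\R^n\to\R^n$ with $\cU(z^k)=u^k$ for all $k$. So $z^{k+1}=F(z^k)$ for the single map $F=\frac12(I+\cS\cU)$. From here the convergence argument is the classical one~\cite{eckstein,heyuan}.

\emph{Case (A).}
The map $F$ is a $\tau$-contraction. Banach's theorem gives convergence to its fixed point $z^*$ at the stated rate.

\emph{Case (B).}
We use three standard facts~\cite{bauschke}. First, since $\cU$ is nonexpansive on $\R^n$, the set
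\[
\big\{\big(\tfrac12(z+\cU z),\tfrac\beta2(z-\cU z)\big):z\in\R^n\big\}
\]
is the graph of a maximal monotone operator $\cM$. Second, the sum of two maximal monotone operators is maximal monotone if one of them has full domain. Third, a maximal monotone operator is surjective if the least norm of its values at $x$ tends to infinity with $\|x\|$.

We have $-\lambda^0\in\cM(y^0)$. So, for $v\in\partial f(x)$ and $v'\in\cM(x)$,
\begin{equation}\label{eq:coercive}
\ip{v+v'}{x-y^0}\ge f(x)-f(y^0)-\ip{\lambda^0}{x-y^0}.
\end{equation}
Since $f$ is finite and supercoercive, the three facts show that $\partial f+\cM$ has a zero $\bar x$. Take $\bar v\in\partial f(\bar x)$ with $-\bar v\in\cM(\bar x)$, and put $\bar z=\bar x-\bar v/\beta$. Then $\cU\bar z=\bar x+\bar v/\beta$, so $F(\bar z)=\bar z$.

By Eq.~\eqref{eq:coercive}, $\bar x$ lies in the compact set
\[
\{x:f(x)-\ip{\lambda^0}{x}\le f(y^0)-\ip{\lambda^0}{y^0}\},
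\]
on which $\partial f$ is bounded. Hence $\|z^0-\bar z\|^2\le C_0$, with $C_0$ determined by $f$, $\beta$, $z^0$ and $y^0=\D(z^0)$.

The map $F$ is firmly nonexpansive. So $\|z^{k+1}-z^k\|$ is nonincreasing, and
\begin{equation}\label{eq:fejer}
\|z^{k+1}-\bar z\|^2+\|z^{k+1}-z^k\|^2\le\|z^k-\bar z\|^2 .
\end{equation}
Summing gives $\|z^{k+1}-z^k\|^2\le C_0/(k+1)$. The bounded sequence $z^k$ has a cluster point $z^*$, which is fixed by $F$. Eq.~\eqref{eq:fejer} holds with $z^*$ in place of $\bar z$, so $z^k\to z^*$.

Write $\Delta z=z^{k+1}-z^k$ and $\Delta u=u^{k+1}-u^k$. Then $y^{k+1}-y^k=\frac12(\Delta z+\Delta u)$ and $x^{k+1}-y^{k+1}=\frac12(\Delta z-\Delta u)$. Their squared norms sum to $\frac12(\|\Delta z\|^2+\|\Delta u\|^2)\le\|\Delta z\|^2$, which proves the rate.

\emph{The limit.}
In both cases, $u^k\to u^*=\cU z^*$ and $z^*=\cS u^*$. By Eqs.~\eqref{eq:gcy} and~\eqref{eq:DR}, both $y^k$ and $x^k$ tend to
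\[
x^*=\tfrac12(z^*+u^*)=\prox_{f/\beta}(u^*).
\]
Thus $\lambda^k\to\beta(x^*-z^*)=\beta(u^*-x^*)\in\partial f(x^*)$. This proves the first two assertions.

Passing to the limit in Eq.~\eqref{eq:pointwise}, we have for every $a$
\[
\|u^*-\T(a)\|^2\le Lr\|z^*-a\|^2+\nu_r(a).
\]
The choice $a=z^*$ gives Eq.~\eqref{eq:limit}, since $u^*-\T(z^*)=2(x^*-\D(z^*))$. For $a=z^\circ$, we use $z^\circ=\cS\T z^\circ$, $\rho\le1$ and $L\rho\le1$ to get
\begin{align*}
\|z^*-z^\circ\|^2&\le\rho^2\|u^*-\T(z^\circ)\|^2\\
&\le\frac N{N+1}\|z^*-z^\circ\|^2+\nu_r(z^\circ).
\end{align*}
This is Eq.~\eqref{eq:near}. The last assertion follows from the third assertion of Theorem~\ref{thm:guard}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:one}}

\begin{proof}
In the first setting, $\cS$ is Lipschitz with constant~\cite{giselsson}
\[
\rho=\max\Big\{\frac{\kappa\alpha-\beta}{\kappa\alpha+\beta},\frac{\beta-\alpha}{\beta+\alpha}\Big\}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
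\]
Since $L\le1+1/\sqrt\kappa$, we get $L\rho\le1-1/\sqrt\kappa$.

In the second setting, the rescaled answers $\tilde u^k$ are $1$-Lipschitz, and $\tilde u^0=\T(z^0)$. These are the only properties of the answers used above to prove the first two assertions in case (B). Eqs.~\eqref{eq:pointwise} and~\eqref{eq:shift} give
\[
\|\tilde u^k-\T(z^*)\|\le\sqrt{L\|z^k-z^*\|^2+\nu_1(z^*)}+\frac{\|z^k-z^0\|}{N}.
\]
Letting $k\to\infty$ proves the bound.
\end{proof}

\end{document}
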